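\documentclass[a4paper,10pt]{amsart}

\usepackage{amssymb,amsthm,mathtools,enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\abs}[1]{\left\lvert{#1}\right\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinfty}{\mathcal{K}_{\infty}}
\newcommand{\Nsw}{\mathrm{N}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\dist}{dist}

\title[An exact stability condition on Lyapunov data]{An exact stability condition on the Lyapunov data of switched nonlinear systems under dwell time and frequency restrictions}
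\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Switched systems, input/output-to-state stability, multiple Lyapunov-like functions, circulations, decay rates}

\begin{document}

\begin{abstract}
We study input/output-to-state stability (IOSS) of switched nonlinear systems whose switching signals obey a transition graph, positive minimum and optional maximum dwell times, and finitely many linear inequalities between numbers of switches and durations of activation. The inequalities may be exceeded by a slack \(b\) on each interval. Given the exponential rates and linear comparison factors of multiple Lyapunov-like functions, we find a condition that is necessary and sufficient for every system with these data to be IOSS for every \(b\). It is decided by at most \(4N\) linear programs, where \(N\) is the number of subsystems, and it also covers slacks that grow sublinearly with the length of the interval. When the condition holds and the restrictions can be met, the best decay rate guaranteed by the data has exact order \(b^{-\ell}\) as \(b\to+\infty\), for a computable integer \(0\le\ell\le N-1\). Every nonnegative integer occurs as such an exponent.
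\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

A system is input/output-to-state stable (IOSS) if its state is bounded, up to a vanishing transient, in terms of its past inputs and outputs \cite{KSW}. For a switched system \cite{Liberzon}, this property is commonly verified with one Lyapunov-like function per subsystem \cite{Branicky}. The functions supply finitely many scalars: a rate for each subsystem and a comparison factor for each switch. In this paper we determine exactly what these scalars guarantee under dwell time and frequency restrictions.

M\"uller and Liberzon \cite{ML} proved IOSS under average dwell time switching with limited activation of unstable subsystems. Sufficient conditions for input-to-state stability (ISS) under more general inequalities on the switching signal appear in \cite{KCL,LT}, and nonlinear rates are treated in \cite{LTL,MH}. Karabacak \cite{Karabacak} bounded stabilizing dwell times of linear systems by cycle ratios of the switching graph. For systems without inputs and outputs, converse Lyapunov theorems are available under two-sided dwell time bounds \cite{DR} and under average dwell time \cite{DRT}. These produce Lyapunov functions for a stable system, whereas we ask what can be concluded from functions that are already at hand.

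Our starting point is a theorem of Kundu \cite[Theorem 1]{K22}. It considers prescribed switches and dwell times, bounds the frequencies of subsystems and switches on every interval, and deduces IOSS from one scalar inequality. The inequality is only sufficient. So are the conditions in the later papers \cite{K23}, where unstable subsystems may not follow one another, and \cite{K24}, where there are no frequency restrictions and all closed walks must be contractive.

We allow any finite set of linear inequalities between numbers of switches and durations of activation, each valid up to a slack \(b\). Minimum dwell times are positive throughout. Our contributions are as follows.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We show that the given scalars guarantee IOSS for all \(b\) if and only if every \emph{connected} circulation on the switching graph that obeys the inequalities has negative weight. The same condition gives IOSS for every sublinear slack. When it fails, some planar system with the same scalars is not asymptotically stable under a signal in the class (Theorem \ref{t:exact}).
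\item When the condition holds and the restrictions can be met, we show that the optimal guaranteed decay rate has order exactly \(b^{-\ell}\), for an integer \(\ell\). Both the condition and \(\ell\) are obtained by linear programming (Theorem \ref{t:rate}).
\end{enumerate}
The theorem of \cite{K22} falls within the case \(\ell=0\). The cases \(\ell\ge1\) are out of reach of any estimate in which the slack affects only the overshoot and not the rate, as it does in \cite{K22,ML}. We know of no earlier description of these cases for switched systems. Necessity always refers to the class of all systems that share the given scalars; an individual system can be stable for reasons that the scalars do not record.

Two combinatorial ideas are borrowed. The recursive pruning of a graph by linear programs is due to Kosaraju and Sullivan \cite{KS}, and is applied to multi-dimensional energy games in \cite{Velner}. Br\'azdil et al.\ \cite{Brazdil} used a recursion of this kind, together with repeated insertion of cycles, to obtain termination times of order \(n^k\) for a class of vector addition systems with states. We adapt these ideas to decay rates along infinite signals, with real coefficients and constraints on every interval.

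{\bf Notation}. We write \(\norm{\cdot}\) for the Euclidean norm, \(\norm{\cdot}_\infty\) for the maximum norm, and \(\norm{\cdot}_I\) for the essential supremum norm over an interval \(I\). Inequalities involving vectors are entrywise. Components of a directed graph are taken with the directions ignored.

\section{Problem statement and preliminaries}
\label{s:prob}

Let \(\P=\{1,\ldots,N\}\). A \emph{family} consists of locally Lipschitz maps \(f_p:\R^d\times\R^m\to\R^d\) and continuous output maps \(h_p\) on \(\R^d\), with \(f_p(0,0)=0\) and \(h_p(0)=0\), \(p\in\P\). A right-continuous, piecewise constant \emph{switching signal} \(\sigma:[0,+\infty[\,\to\P\) turns it into the switched system
\begin{equation}
\label{e:sys}
\dot x(t)=f_{\sigma(t)}(x(t),v(t)),\qquad y(t)=h_{\sigma(t)}(x(t)),\qquad x(0)=x_0 .
\end{equation}
Inputs \(v\) are measurable and essentially bounded. Estimates are understood on the maximal interval of existence of the solution.

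\begin{defn}
The system \eqref{e:sys} is \emph{uniformly IOSS} over a set \(\Sigma\) of switching signals if there are \(\alpha,\chi_1,\chi_2\in\Kinfty\) and \(\beta\in\KL\) with
\[
\alpha(\norm{x(t)})\le\beta(\norm{x_0},t)+\chi_1(\norm{v}_{[0,t]})+\chi_2(\norm{y}_{[0,t]})
\]
for all \(\sigma\in\Sigma\) and all \(x_0\), \(v\), \(t\). For \(\Sigma=\{\sigma\}\) we speak of \emph{IOSS under \(\sigma\)}.
\end{defn}

With zero outputs this is ISS, and with zero inputs as well it is global asymptotic stability.

The permitted switches are the edges of a directed graph \(G=(\P,E)\) without loops. Subsystem \(p\) has a minimum dwell time \(\delta_p\in\,]0,+\infty[\) and a maximum dwell time \(\Delta_p\in[\delta_p,+\infty]\).

\begin{defn}
A signal \(\sigma\) with switching instants \(0=:\tau_0<\tau_1<\cdots\) is \emph{admissible} if \((\sigma(\tau_i),\sigma(\tau_{i+1}))\in E\) and \(\delta_{\sigma(\tau_i)}\le\tau_{i+1}-\tau_i\le\Delta_{\sigma(\tau_i)}\) for all \(i\). It may remain at a subsystem \(p\) forever only if \(\Delta_p=+\infty\).
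\end{defn}

The \emph{Lyapunov data} are scalars \(\lambda_p\in\R\), \(p\in\P\), and \(\mu_{pq}>0\), \((p,q)\in E\). We call a family \emph{compatible} with the data if it satisfies the next two assumptions. They are those of \cite{K22}, except that \(\lambda_p=0\) is allowed.

\begin{assump}
\label{a:flow}
There are continuously differentiable \(V_p:\R^d\to[0,+\infty[\) and \(\underline\alpha,\overline\alpha,\gamma_1,\gamma_2\in\Kinfty\) such that, for all \(p\), \(\xi\), \(\eta\),
\begin{gather*}
\underline\alpha(\norm\xi)\le V_p(\xi)\le\overline\alpha(\norm\xi),\\
\frac{\partial V_p}{\partial\xi}(\xi)f_p(\xi,\eta)\le-\lambda_pV_p(\xi)+\gamma_1(\norm\eta)+\gamma_2(\norm{h_p(\xi)}).
\end{gather*}
\end{assump}

\begin{assump}
\label{a:jump}
These functions satisfy \(V_q\le\mu_{pq}V_p\) for every \((p,q)\in E\).
\end{assump}

A compatible family can exist only if the product of the factors \(\mu_{pq}\) around each cycle of \(G\) is at least \(1\). We require this of the data from now on. For \((p,q)\in E\), let \(\bar\mu_{pq}\le\mu_{pq}\) be the least product of factors along a directed path from \(p\) to \(q\). Assumption \ref{a:jump} implies \(V_q\le\bar\mu_{pq}V_p\). Define the \emph{weight vector} \(w\in\R^\P\times\R^E\) by
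\[
w_p=-\lambda_p,\qquad w_{pq}=\ln\bar\mu_{pq}.
\]

On an interval \(]s,t]\), let \(\T_p(s,t)\) be the time spent at \(p\) and \(\Nsw_{pq}(s,t)\) the number of switches from \(p\) to \(q\). Put \(\Nsw_p=\sum_q\Nsw_{qp}\) and \(\Nsw=\sum_p\Nsw_p\). The \emph{profile} \(z(s,t)\in\R^\P\times\R^E\) is the vector with entries \(\T_p(s,t)\) and \(\Nsw_{pq}(s,t)\). Its weight is
\[
\Psi(s,t)=\ip{w}{z(s,t)}.
\]
The \emph{guaranteed decay rate} of a set \(\Sigma\) of admissible signals is
\[
\kappa(\Sigma)=\sup\Bigl\{\varepsilon\in\R\ :\ \sup_{\sigma\in\Sigma}\ \sup_{0\le s\le t}\bigl(\Psi(s,t)+\varepsilon(t-s)\bigr)<+\infty\Bigr\},
\]
with \(\kappa(\emptyset)=+\infty\). Proposition \ref{p:any} below justifies the name.

The frequency restrictions are given by a real matrix \(C\) that acts on profiles.

\begin{defn}
A \emph{slack} is a nondecreasing function \(\omega:[0,+\infty[\,\to[1,+\infty[\) with \(\omega(r)/r\to0\) as \(r\to+\infty\). We let \(\Sw(\omega)\) be the set of admissible signals for which every entry of \(Cz(s,t)\) is at most \(\omega(t-s)\), for all \(0\le s\le t\). For a constant slack \(b\ge1\) we write \(\Sw(b)\).
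\end{defn}

For instance, a row of \(C\) may express a frequency bound \(\Nsw_p\le\rho\Nsw+b\). Since \(t-s=\sum_p\T_p(s,t)\), it may also express an average dwell time or a bound on a fraction of activation time.

\begin{prob}
Given \(G\), the dwell times, the Lyapunov data and \(C\), decide whether every compatible family is uniformly IOSS over \(\Sw(b)\) for each \(b\). If so, find how \(\kappa(\Sw(b))\) depends on \(b\).
\end{prob}

\section{Main results}
\label{s:main}

\begin{defn}
\label{d:circ}
A \emph{circulation} is a vector \(z\ge0\) in \(\R^\P\times\R^E\) such that, for every \(p\),
\begin{equation}
\label{e:circ}
\nu_p:=\sum_qz_{qp}=\sum_qz_{pq},\qquad \delta_p\nu_p\le z_p,\qquad z_p\le\Delta_p\nu_p\ \text{ if }\Delta_p<+\infty .
\end{equation}
It is \emph{feasible} if \(Cz\le0\). Its \emph{support} is the subgraph of \(G\) formed by the vertices and edges with positive entries. It is \emph{connected} if its support has exactly one component, which may be a single vertex.
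\end{defn}

By the balance equations in \eqref{e:circ}, every component of a support is strongly connected. Our stability condition is the following.

\begin{assump}
\label{a:key}
Every connected feasible circulation \(z\) satisfies \(\ip wz<0\).
\end{assump}

\begin{theorem}
\label{t:exact}
Let \(G\), the dwell times, the Lyapunov data and \(C\) be as in Section \ref{s:prob}. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Assumption \ref{a:key} holds.
\item For every compatible family and every slack \(\omega\), the system \eqref{e:sys} is uniformly IOSS over \(\Sw(\omega)\).
\item For every compatible family with \(d=2\) and zero outputs, every \(b\ge1\) and every \(\sigma\in\Sw(b)\), all solutions of \eqref{e:sys} with \(v\equiv0\) tend to zero.
\end{enumerate}
If Assumption \ref{a:key} fails, and \(C\) and the finite dwell time bounds are rational, then convergence also fails for a compatible family of linear systems of some dimension, with zero outputs and quadratic \(V_p\), under a periodic signal in some \(\Sw(b)\).
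\end{theorem}

We need a few more objects to describe the decay rate. For a subgraph \(H\) of \(G\), let \(F(H)\) be the cone of feasible circulations supported in \(H\), and let
\[
F^+(H)=\{z\in F(H):\ip wz\ge0\}.
\]
Denote by \(H^\circ\) and \(H^+\) the unions of the supports of the elements of \(F(H)\) and \(F^+(H)\), respectively. The cones are closed under addition, so each union is the support of a single element.

A \emph{core} is a subgraph that is maximal among the supports of connected feasible circulations. Under Assumption \ref{a:key}, the graph \(H^+\) is empty or has at least two components, each with fewer vertices than \(H\). We may therefore define the \emph{depth} of \(H\) recursively by
\begin{equation}
\label{e:depth}
\ell(H)=\begin{cases}0&\text{if }H^+\text{ is empty},\\
1+\max\{\ell(D):D\text{ is a component of }H^+\}&\text{otherwise}.\end{cases}
\end{equation}
If there is a core, put
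\[
\ell=\max_{H\text{ a core}}\ell(H),\qquad
\Lambda=\max_{H\text{ a core}}\ \max\Bigl\{\ip wz:z\in F(H),\ \sum_pz_p=1\Bigr\}.
\]
Then \(0\le\ell\le N-1\). The inner maximum is over a compact set, because all \(\delta_p\) are positive.

\begin{theorem}
\label{t:rate}
In the setting of Theorem \ref{t:exact}, if there is no core, then every \(\Sw(\omega)\) is empty. If there is a core and Assumption \ref{a:key} holds, then:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item There are \(c_1,c_2>0\) and \(b_0\ge1\) such that
\[
c_1b^{-\ell}\le\kappa(\Sw(b))\le c_2b^{-\ell}\qquad\text{for all }b\ge b_0 .
\]
\item If \(\ell=0\), then \(\kappa(\Sw(\omega))\ge-\Lambda>0\) for every slack \(\omega\), and \(\kappa(\Sw(b))\to-\Lambda\) as \(b\to+\infty\).
\end{enumerate}
Fewer than \(4N\) linear programs suffice to find the cores, to decide Assumption \ref{a:key}, and to compute \(\ell\) when it is defined. This takes polynomial time if \(C\), the finite dwell time bounds, the \(\lambda_p\) and the \(\ln\mu_{pq}\) are rational.
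\end{theorem}

The link between the graph and the differential equations is the next proposition. Its first part is the usual multiple Lyapunov function estimate, cf.\ \cite{KCL,K22}. Its converse part is an analogue of the classical relation between bounded responses and negative Bohl exponents \cite[Chapter III]{DK}.

\begin{proposition}
\label{p:any}
Let \(\Sigma\) be any set of admissible signals.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If \(0<\varepsilon<\kappa(\Sigma)\), there is \(A\ge0\) such that, for every compatible family and every \(\sigma\in\Sigma\),
\begin{equation}
\label{e:est}
\underline\alpha(\norm{x(t)})\le e^{A-\varepsilon t}\,\overline\alpha(\norm{x_0})+\int_0^te^{A-\varepsilon(t-s)}\bigl(\gamma_1(\norm{v(s)})+\gamma_2(\norm{y(s)})\bigr)ds .
\end{equation}
\item There is a compatible family with \(d=2\) and zero outputs, independent of \(\Sigma\), such that
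\begin{equation}
\label{e:attain}
V_{\sigma(t)}(x(t))=e^{\Psi(s,t)}V_{\sigma(s)}(x(s)),\qquad 0\le s\le t,
\end{equation}
for every admissible \(\sigma\), whenever \(v\equiv0\) and \(x_0\) lies in the first quadrant. This family is uniformly IOSS over \(\Sigma\) only if \(\kappa(\Sigma)>0\).
\end{enumerate}
Hence all compatible families are uniformly IOSS over \(\Sigma\) if and only if \(\kappa(\Sigma)>0\).
\end{proposition}

The proofs are given in Section \ref{s:proofs}. We first compare the results with earlier work.

\begin{remark}
\label{r:source}
In \cite{K22} all \(\Delta_p\) are finite. Let \(\P_S\) and \(\P_U\) collect the subsystems with \(\lambda_p>0\) and \(\lambda_p<0\), and let \(E_-\) and \(E_+\) collect the edges with \(\mu_{pq}<1\) and \(\mu_{pq}>1\). The signals considered there satisfy, on every interval,
\begin{align}
\label{e:low}
\Nsw_p&\ge\lfloor\rho_p\Nsw\rfloor\quad(p\in\P_S),&\Nsw_{pq}&\ge\lfloor\rho_{pq}\Nsw\rfloor\quad((p,q)\in E_-),\\
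\label{e:up}
\Nsw_p&\le b+\lfloor\rho_p\Nsw\rfloor\quad(p\in\P_U),&\Nsw_{pq}&\le b+\lfloor\rho_{pq}\Nsw\rfloor\quad((p,q)\in E_+),
\end{align}
for a positive integer \(b\).\footnote{We drop the other requirements of \cite[Definition 3]{K22}, which can only enlarge the class. One of them, \(\Nsw(s,t)\le\lfloor(t-s)/\min_p\delta_p\rfloor\), needs an added \(1\) in order to hold on short intervals that contain a switch.} The stability condition of \cite{K22} is \(L_U/\min_p\delta_p<L_S/\max_p\Delta_p\), where
\[
L_S=\sum_{\P_S}\lambda_p\delta_p\rho_p+\sum_{E_-}\abs{\ln\mu_{pq}}\rho_{pq},\qquad
L_U=\sum_{\P_U}\abs{\lambda_p}\Delta_p\rho_p+\sum_{E_+}(\ln\mu_{pq})\rho_{pq}.
\]
Let \(C\) express \eqref{e:low}--\eqref{e:up} without the floors and without \(b\). The signals of \cite{K22} then lie in \(\Sw(b)\). By \eqref{e:circ}, every nonzero feasible circulation has \(\sum_p\nu_p>0\) and
\[
\ip wz\le(L_U-L_S)\sum_p\nu_p .
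\]
Thus the weaker inequality \(L_U<L_S\) already gives Assumption \ref{a:key}, with every core of depth \(0\). In particular, Theorem \ref{t:exact} contains \cite[Theorem 1]{K22}.
\end{remark}

\begin{remark}
The bounds \eqref{e:low} do not loosen as \(b\) grows. If their coefficients are rational, our condition can also be made exact for this narrower class. The bound on \(\Nsw_p\) says that the backlog \(\max_{s\le t}(\rho_p\Nsw(s,t)-\Nsw_p(s,t))\) stays below \(1\). At a switch the backlog gains \(\rho_p\), loses \(1\) if \(p\) is activated, and is then truncated below at \(0\). It therefore takes finitely many values in \([0,1[\). The same applies to \(\Nsw_{pq}\).

Form the finite graph whose vertices record the subsystem and all backlogs, and whose edges are the switches that keep the backlogs below \(1\). Carry the dwell times, the weights \(w\) and the rows for \eqref{e:up} over to this graph. Its admissible signals project onto exactly the admissible signals that obey \eqref{e:low}. Sections \ref{ss:upper} and \ref{ss:lower} hold for any graph and any vector \(w\). By Proposition \ref{p:any}, Assumption \ref{a:key} on the new graph is thus necessary and sufficient for the data to guarantee IOSS under \eqref{e:low}--\eqref{e:up} for all \(b\). The new graph may be exponentially large.
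\end{remark}

\begin{remark}
For \(C=0\) and finite \(\Delta_p\), Assumption \ref{a:key} says that each cycle has negative weight for all admissible dwell times. Hence the joint contractivity hypothesis C2) in \cite[Theorem 1]{K24} can be omitted. The remaining hypothesis becomes necessary, in our sense, once \(\mu_{pq}\) is replaced by \(\bar\mu_{pq}\).
\end{remark}

\begin{remark}
State-norm estimation under frequency restrictions is listed as future work in \cite{K22,K23}. Under Assumption \ref{a:key}, the scalar filter used for unswitched systems \cite{KSW} suffices. For \(0<\varepsilon<\kappa(\Sw(\omega))\), the system \(\dot\zeta=-\varepsilon\zeta+\gamma_1(\norm v)+\gamma_2(\norm y)\) is ISS with respect to \((v,y)\), and \eqref{e:est} gives
\[
\underline\alpha(\norm{x(t)})\le e^{A-\varepsilon t}\bigl(\overline\alpha(\norm{x_0})+\abs{\zeta(0)}\bigr)+e^A\abs{\zeta(t)}
\]
for all \(\sigma\in\Sw(\omega)\). The filter does not switch and does not use \(\sigma\).
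\end{remark}

The following examples show that connectedness matters and that the depth can be arbitrarily large.

\begin{example}
\label{ex:one}
Let \(N=4\), with edges \(1\leftrightarrow2\), \(1\leftrightarrow3\) and \(3\leftrightarrow4\). Take \(\delta_p=\Delta_p=1\), all \(\mu_{pq}=1\), and \((\lambda_1,\ldots,\lambda_4)=(1,-\frac32,1,-\frac12)\). Impose two bounds of the type \eqref{e:up}, namely \(\Nsw_2\le b+\Nsw/4\) and \(\Nsw_4\le b+\Nsw/4\).

A circulation is determined by \(a_1=z_{12}\), \(a_2=z_{13}\) and \(a_3=z_{34}\). It is feasible if and only if \(\abs{a_1-a_3}\le a_2\), and in that case
\[
\ip wz=\tfrac12(a_1-a_3)-2a_2\le-\tfrac32a_2 .
\]
A connected feasible circulation has \(a_2>0\), so Assumption \ref{a:key} holds. The only core is \(G\). The graph \(G^+\) consists of the cycles \(1\leftrightarrow2\) and \(3\leftrightarrow4\), and neither supports a nonzero feasible circulation by itself. Hence \(\ell=1\). Every compatible family is IOSS for every \(b\), although the cycle \(1\leftrightarrow2\) has positive weight, and the guaranteed rate has order \(1/b\).
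\end{example}

\begin{example}
Let \(N\ge3\), with edges \(p\leftrightarrow p+1\), \(\delta_p=1\) and \(\Delta_p=+\infty\). Take \(\lambda_1=1\) and \(\ln\mu_{23}=1\), and let all other \(\lambda_p\) and \(\ln\mu_{pq}\) vanish. Write \(a_p=z_{p,p+1}\) for \(p<N\), and \(a_N=z_N-\nu_N\). Let \(Cz\le0\) express the equations \(z_p-\nu_p=a_{p+1}\), \(p<N\), with two rows for each.

Feasible circulations are parametrized by \(a_1,\ldots,a_N\ge0\), and \(\ip wz=-a_1\). Suppose that \(a_1=0\) and \(z\ne0\), and let \(j\) be least with \(a_{j+1}>0\). Then \(j\) is an isolated vertex of the support, which also contains \(j+1\). So Assumption \ref{a:key} holds.

Let \(H_j\) be the subgraph induced by \(j,\ldots,N\). The only core is \(H_1=G\). The cone \(F^+(H_j)\) is given by \(a_1=\cdots=a_j=0\). Hence, for \(j<N\), the components of \(H_j^+\) are \(\{j\}\) and \(H_{j+1}\). Single vertices have depth \(0\), and therefore \(\ell=N-1\).
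\end{example}

\section{Numerical example}
\label{s:numex}

We return to the data of \cite[Section 4]{K22}. There
\begin{gather*}
E=\{(1,2),(1,4),(2,1),(2,3),(3,4),(4,1)\},\\
(\delta_p)=(1,\,1,\,1.5,\,1.2),\qquad(\Delta_p)=(2,\,1.5,\,2,\,1.5),\\
\lambda_1=\lambda_2=1.75,\qquad\lambda_3=\lambda_4=-2.1667,\qquad\mu_{41}=1.25,
\end{gather*}
and the other factors equal \(1\). That paper imposes five frequency bounds and obtains the rate \(0.0069\). We keep only one of them, \(\Nsw_4\le b+\rho\Nsw\), which is used there with \(\rho=0.1\).

The simple cycles are \((1,2,1)\), \((1,4,1)\) and \((1,2,3,4,1)\). They share a vertex, so every nonzero circulation is connected. Their largest weights are \(-3.5\), \(W_2\approx1.7232\) and \(W_3\approx4.3066\). If they are used \(a_1\), \(a_2\) and \(a_3\) times, feasibility reads
\[
a_2+a_3\le\rho\,(2a_1+2a_2+4a_3),
\]
and a nonnegative weight is possible if and only if \(3.5a_1\le W_2a_2+W_3a_3\). The least \(\rho\) for which both inequalities have a common nonzero solution is attained with \(a_2=0\). By Theorem \ref{t:exact}, the data guarantee IOSS for all \(b\) if and only if
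\[
\rho<\frac1{4+W_3/1.75}\approx0.1548 .
\]
For \(\rho=0.1\) we have \(\ell=0\). The maximum defining \(\Lambda\) is attained at \(a_1:a_2:a_3=3:0:1\), and \(\Lambda=(W_3-10.5)/11.5\approx-0.5386\). Thus this single bound guarantees a rate above \(0.538\), for every slack.

\section{Concluding remarks}
\label{s:concl}

For positive minimum dwell times and linear frequency restrictions, we characterized the exponential rates and linear comparison factors that guarantee IOSS for all slacks, and we found the exact order of the guaranteed decay rate. For one fixed slack, Proposition \ref{p:any} is still exact, but we have not given an efficient test. We also leave open whether \(b^\ell\kappa(\Sw(b))\) converges when \(\ell\ge1\), and what replaces Assumption \ref{a:key} for the nonlinear rates of \cite{LTL}.

\section{Proofs of the results}
\label{s:proofs}

\subsection{Proof of Proposition \ref{p:any}}
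\label{ss:prop}

(a) Choose \(A\ge0\) with \(\Psi(s,t)\le A-\varepsilon(t-s)\) on \(\Sigma\). Integrate the inequality of Assumption \ref{a:flow} between switches, and use \(V_q\le\bar\mu_{pq}V_p\) at switches. This gives
\[
V_{\sigma(t)}(x(t))\le e^{\Psi(0,t)}V_{\sigma(0)}(x_0)+\int_0^te^{\Psi(s,t)}\bigl(\gamma_1(\norm{v(s)})+\gamma_2(\norm{y(s)})\bigr)ds,
\]
and \eqref{e:est} follows. Uniform IOSS holds with \(\alpha=\underline\alpha\), \(\beta(r,t)=e^{A-\varepsilon t}\overline\alpha(r)\) and \(\chi_i=e^A\gamma_i/\varepsilon\).

(b) Give each edge of \(G\) the length \(\ln\mu_{pq}\), and add an edge of length \(L\) for every ordered pair of distinct vertices. For large \(L\), this creates no negative cycle and does not change the distance from \(p\) to \(q\) when \((p,q)\in E\). Let \(u(k,p)\) be the resulting distance from \(k\) to \(p\), with \(u(p,p)=0\). For \((p,q)\in E\), the triangle inequality gives
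\begin{equation}
\label{e:u}
u(k,q)-u(k,p)\le w_{pq}\quad\text{for all }k,\qquad\text{with equality for }k=p .
\end{equation}

Choose distinct angles \(\phi_1,\ldots,\phi_N\in\,]0,\pi/2[\). Choose a smooth partition of unity \((g_k)_{k\in\P}\) on the circle with \(g_k=1\) on a neighbourhood \(I_k\) of \(\phi_k\). In polar coordinates \((R,\phi)\), set
\[
U_p(\phi)=\sum_kg_k(\phi)u(k,p),\qquad V_p=R^2e^{U_p(\phi)} .
\]
Each \(V_p\) is continuously differentiable and lies between two positive multiples of \(R^2\). By \eqref{e:u}, for \((p,q)\in E\) we have \(V_q\le\bar\mu_{pq}V_p\), with equality when \(\phi\in I_p\).

Let \(h_p\equiv0\). For a scalar input \(v\) and a constant \(\Omega>0\), define \(f_p\) by
\[
\dot\phi=-\Omega\sin(\phi-\phi_p),\qquad
\frac{\dot R}R=-\frac{\lambda_p+U_p'(\phi)\dot\phi}2+\frac v{1+R^2}.
\]
This field is the sum of \(vx/(1+\norm x^2)\) and a field that is positively homogeneous of degree one and smooth away from the origin. It is therefore locally Lipschitz. Moreover,
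\[
\dot V_p=\Bigl(-\lambda_p+\frac{2v}{1+R^2}\Bigr)V_p\le-\lambda_pV_p+2e^{\max U_p}\abs v ,
\]
so the family is compatible. Solutions exist for all time, and the sector \(0\le\phi\le\pi/2\) is forward invariant.

Take \(\Omega\) so large that each subsystem \(p\), started anywhere in this sector, has \(\phi\in I_p\) from time \(\delta_p\) onwards. Under an admissible signal, a switch from \(p\) to \(q\) then multiplies the active function by exactly \(\bar\mu_{pq}\). For nonzero \(x_0\) in the sector we obtain
\begin{equation}
\label{e:log}
\ln V_{\sigma(t)}(x(t))-\ln V_{\sigma(s)}(x(s))=\Psi(s,t)+\int_s^t\frac{2v(\tau)}{1+R(\tau)^2}\,d\tau .
\end{equation}
With \(v\equiv0\) this is \eqref{e:attain}.

Finally, suppose that this family is uniformly IOSS over \(\Sigma\). Take a constant input \(v>0\) so large that \(\dot R>0\) on the unit circle for every \(p\), and let \(x_0=(1,0)\). Then \(1\le R(t)\le R_{\max}\) for all \(t\), with \(R_{\max}\) independent of \(\sigma\in\Sigma\). The left side of \eqref{e:log} is thus uniformly bounded, and \(\kappa(\Sigma)\ge2v/(1+R_{\max}^2)>0\). \qed

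\subsection{Upper bounds on the weight}
\label{ss:upper}

In this subsection and the next, \(w\) may be any vector. We say that \(\sigma\) \emph{stays in} a subgraph \(H\) on \([s,t]\) if its values on \([s,t]\) are vertices of \(H\) and its switches in \(]s,t]\) are edges of \(H\). For a subgraph \(J\), let \(\out_J(s,t)\) be the sum of the entries of \(z(s,t)\) at vertices and edges that do not belong to \(J\). We write \(r=t-s\) and omit the arguments \((s,t)\).

\begin{lemma}
\label{l:hoff}
There is \(K\ge1\), independent of \(\omega\), with the following properties. If \(\sigma\in\Sw(\omega)\) stays in \(H\) on \([s,t]\), then
\begin{equation}
\label{e:h1}
\out_{H^\circ}\le K\omega(r).
\end{equation}
If, in addition, Assumption \ref{a:key} holds and \(H\) is contained in a core, then \(\Lambda\le0\) and
\begin{align}
\label{e:h2}
\Psi&\le K\omega(r)+\Lambda r,\\
\label{e:h3}
\Psi&\le K\omega(r)-K^{-1}\out_{H^+}.
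\end{align}
\end{lemma}

\begin{proof}
We use Hoffman's error bound \cite{Hoffman}: for each real matrix \(Q\) there is a constant \(K_Q\) such that, for every \(z\),
\[
\dist\bigl(z,\{z':Qz'\le0\}\bigr)\le K_Q\max\{0,\ \max_i(Qz)_i\}.
\]
We measure distances by the sum of the absolute values of the entries.

The profile \(z=z(s,t)\) is nonnegative and vanishes outside \(H\). It violates the three relations in \eqref{e:circ} by at most \(1\), \(\delta_p\) and \(\Delta_p\), respectively, since only the first and last dwell intervals can be incomplete. Also \(Cz\le\omega(r)\) and \(\omega\ge1\). There are finitely many subgraphs, so one constant \(K_0\ge1\) gives
\begin{equation}
\label{e:dist}
\dist(z,F(H))\le K_0\omega(r),\qquad \dist(z,F^+(H))\le K_0\bigl(\omega(r)+\max\{0,-\Psi\}\bigr).
\end{equation}
Elements of \(F(H)\) vanish outside \(H^\circ\), so the first inequality yields \eqref{e:h1}.

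Now let Assumption \ref{a:key} hold. Let \(H_0\) be a core, and let \(z^0\in F(H_0)\) have support \(H_0\). For \(z'\in F(H_0)\) and \(\eta>0\), the circulation \(z'+\eta z^0\) is connected and feasible, so it has negative weight. Letting \(\eta\downarrow0\) shows that \(\Lambda\le0\).

If \(H\) lies in a core, the linear function \(z'\mapsto\ip w{z'}-\Lambda\sum_pz'_p\) is nonpositive on \(F(H)\). The first inequality in \eqref{e:dist} then gives \(\Psi\le K_1\omega(r)+\Lambda r\) for a constant \(K_1\ge0\), which is \eqref{e:h2}. In particular, \(\max\{0,-\Psi\}\le K_1\omega(r)-\Psi\). The second inequality in \eqref{e:dist} now gives
\[
\out_{H^+}\le K_0\bigl((1+K_1)\omega(r)-\Psi\bigr).
\]
All three assertions hold with \(K=\max\{K_0,1+K_1\}\).
\end{proof}

\begin{lemma}
\label{l:split}
Let \(J\) be a possibly empty subgraph, let \(A,\varepsilon\ge0\), and let \(\sigma\) be admissible. Suppose that \(\Psi\le A-\varepsilon r\) on every interval on which \(\sigma\) stays in a component of \(J\). Then, on every interval,
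\begin{equation}
\label{e:split}
\Psi\le A+B\out_J-\varepsilon r,\qquad\text{where }B=A+\varepsilon+\norm w_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Write \(\out_J=n+T\), where \(n\) counts the switches along edges outside \(J\) and \(T\) is the time spent at vertices outside \(J\). These \(n\) switches cut the interval into at most \(n+1\) pieces. On each piece, \(\sigma\) either stays in a component of \(J\) or rests at a vertex outside \(J\).

Pieces of the first kind contribute at most \((n+1)A-\varepsilon(r-T)\) in total. To see this for a piece that ends at a cut, apply the hypothesis and let the right endpoint increase to the cut. The other pieces and the \(n\) switches contribute at most \(\norm w_\infty(T+n)\). Adding the two bounds gives \eqref{e:split}.
\end{proof}

The quantity \(\out_{H^+}\) is favourable in \eqref{e:h3} and unfavourable in \eqref{e:split}. We eliminate it between the two inequalities, which costs a factor of order \(b\) in the rate at each level of \eqref{e:depth}.

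\begin{lemma}
\label{l:core}
Let Assumption \ref{a:key} hold, let \(H\) be contained in a core, and let \(\omega\) be a slack. There is \(\varepsilon_H\in\,]0,1]\) such that
\[
\Psi\le(K+1)\omega(r)-\varepsilon_Hr
\]
whenever \(\sigma\in\Sw(\omega)\) stays in \(H\). For \(\omega\equiv b\), one can take \(\varepsilon_H\ge cb^{-\ell(H)}\), with \(c>0\) independent of \(b\).
\end{lemma}

\begin{proof}
We use induction on \(\ell(H)\). If \(H^+\) is empty, then \(\out_{H^+}\ge r\), and \eqref{e:h3} gives the claim with \(\varepsilon_H=1/K\).

Otherwise, let \(D\) range over the components of \(H^+\), and put
\[
\varepsilon=\tfrac12\min_D\varepsilon_D,\qquad A=\sup_{r\ge0}\bigl((K+1)\omega(r)-\varepsilon r\bigr).
\]
The number \(A\) is positive, and it is finite because \(\omega\) is sublinear. By the induction hypothesis, Lemma \ref{l:split} applies with \(J=H^+\). Multiply \eqref{e:h3} by \(KB\) and add \eqref{e:split}:
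\[
(1+KB)\Psi\le K^2B\,\omega(r)+A-\varepsilon r .
\]
Since \(A\le KB\) and \(\omega\ge1\), the claim holds with \(\varepsilon_H=\varepsilon/(1+KB)\).

If \(\omega\equiv b\), then \(A=(K+1)b\) and \(B\le(K+2+\norm w_\infty)b\). Since \(\ell(D)\le\ell(H)-1\) for all \(D\), the lower bound on \(\varepsilon_H\) follows.
\end{proof}

To pass from the cores to \(G\), we use the \emph{pruning tree}. Its root is \(G\). A node \(H\) is a leaf if \(H^\circ\) has at most one component; otherwise its children are the components of \(H^\circ\). Each inner node has at least two children with disjoint, nonempty vertex sets. Hence the tree has at most \(2N-1\) nodes.

If the support of a connected feasible circulation lies in \(H\), it lies in one component of \(H^\circ\). It therefore lies in \(H^\circ\) for some leaf \(H\). The nonempty graphs \(H^\circ\) at the leaves are disjoint, and each is itself such a support. So they are exactly the cores.

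\begin{lemma}
\label{l:global}
Let \(\varepsilon_*>0\). Suppose that \(\Psi\le(K+1)\omega(r)-\varepsilon_*r\) whenever \(\sigma\in\Sw(\omega)\) stays in a core. Then \(\kappa(\Sw(\omega))\ge\varepsilon_*\).
\end{lemma}

\begin{proof}
Call \(H\) \emph{good} if, for each \(\varepsilon\in\,]0,\varepsilon_*[\), there is \(A\ge0\) such that \(\Psi\le A-\varepsilon r\) whenever \(\sigma\in\Sw(\omega)\) stays in \(H\). Cores are good, because \(\omega\) is sublinear.

Suppose that all components of \(H^\circ\) are good; this includes the case where \(H^\circ\) is empty. For each \(\varepsilon\in\,]0,\varepsilon_*[\), Lemma \ref{l:split} and \eqref{e:h1} give
\[
\Psi\le A+BK\omega(r)-\varepsilon r
\]
whenever \(\sigma\) stays in \(H\). An arbitrarily small decrease of \(\varepsilon\) absorbs the term \(BK\omega(r)\), at the cost of a larger \(A\). So \(H\) is good. Induction from the leaves of the pruning tree shows that \(G\) is good.
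\end{proof}

Lemmas \ref{l:core} and \ref{l:global} show that Assumption \ref{a:key} implies
\begin{equation}
\label{e:pos}
\kappa(\Sw(\omega))>0\qquad\text{for every slack }\omega .
\end{equation}

\subsection{Construction of switching signals}
\label{ss:lower}

Define a directed multigraph \(\widehat G\) on \(\P\) as follows. For each \((p,q)\in E\) and each finite \(\theta\in\{\delta_p,\Delta_p\}\), there is an arc from \(p\) to \(q\), meaning ``stay at \(p\) for time \(\theta\), then switch to \(q\)''. If \(\Delta_p=+\infty\), there is also a loop at \(p\), meaning ``stay at \(p\) for time \(1\)''. Every arc has a profile, and every infinite walk in \(\widehat G\) defines an admissible signal.

Every circulation \(z\) is the total profile of a nonnegative balanced flow on \(\widehat G\). Indeed, if \(\Delta_p<+\infty\), write \(z_p\) as a convex combination of \(\delta_p\nu_p\) and \(\Delta_p\nu_p\), and divide each \(z_{pq}\) between the corresponding arcs in the same proportions. If \(\Delta_p=+\infty\), put \(z_{pq}\) on the arc from \(p\) to \(q\), and \(z_p-\delta_p\nu_p\) on the loop. When \(z\) is connected, the arcs with positive flow form a strongly connected multigraph on the vertices of its support.

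\begin{lemma}
\label{l:rounds}
Let \(z\) be a connected circulation, not necessarily feasible. For each sufficiently large \(a>0\), there is a sequence of nonempty closed walks in \(\widehat G\), called \emph{rounds}, with the following properties. The rounds have a common base vertex and bounded lengths, and each visits every vertex of the support of \(z\). Any \(n\) consecutive rounds have total profile \(naz+O(1)\), uniformly in \(n\) and in their position in the sequence.
\end{lemma}

\begin{proof}
Choose a closed walk \(W\) that uses all arcs with positive flow and no others. For large \(a\), subtracting the arc counts of \(W\) from \(a\) times the flow leaves a nonnegative balanced flow. Decompose this remainder into simple cycles \(\Gamma\), loops included, with real coefficients \(a_\Gamma>0\).

The \(i\)-th round is \(W\), with \(\lfloor ia_\Gamma\rfloor-\lfloor(i-1)a_\Gamma\rfloor\) copies of each \(\Gamma\) inserted at a vertex of \(\Gamma\). In any \(n\) consecutive rounds, the number of copies of \(\Gamma\) differs from \(na_\Gamma\) by less than \(1\).
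\end{proof}

Concatenating the rounds gives an admissible signal \(\sigma_z\). Any interval consists of some number \(n\) of whole rounds and parts of at most two others. Hence
\begin{equation}
\label{e:track}
z(s,t)=naz+O(1).
\end{equation}
If \(z\) is feasible, it follows that \(\sigma_z\in\Sw(b)\) for some \(b\). If \(\ip wz\ge0\), it follows that \(\Psi(0,\cdot)\) is bounded below.

\begin{lemma}
\label{l:slow}
If Assumption \ref{a:key} holds and there is a core, then \(\kappa(\Sw(b))\le c_2b^{-\ell}\) for some \(c_2>0\) and all large \(b\).
\end{lemma}

\begin{proof}
By \eqref{e:depth}, there is a chain \(H_0\supset H_1\supset\cdots\supset H_\ell\) in which \(H_0\) is a core and \(H_j\) is a component of \(H_{j-1}^+\). Choose \(z^0\in F(H_0)\) with support \(H_0\). For \(1\le j\le\ell\), choose \(z^j\in F^+(H_{j-1})\) with support \(H_{j-1}^+\). The restriction of \(z^j\) to each component \(D\) of \(H_{j-1}^+\) is a connected circulation. Apply Lemma \ref{l:rounds} to \(z^0\) and to all these restrictions, with a common \(a\), and absorb \(a\) into the vectors \(z^j\). This gives a sequence of rounds for \(H_0\) and one for each such \(D\).

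Fix an integer \(M\ge1\). The \(i\)-th \emph{batch} of level \(j\) consists of the rounds numbered \((i-1)M+1,\ldots,iM\) of every component \(D\) of \(H_{j-1}^+\). A batch has \(O(M)\) arcs, and \(n\) consecutive batches of level \(j\) have total profile \(nMz^j+O(1)\). Here and below, the implied constants do not depend on \(M\) or \(n\).

Start with the concatenated rounds of \(H_0\), which form level \(0\). For \(j=1,\ldots,\ell\) in turn, and for every \(i\), insert the \(i\)-th batch of level \(j\) into the \(i\)-th round of \(H_{j-1}\). More precisely, place the \(M\) rounds of \(D\), in order, immediately before an arc of that round that leaves the base vertex of \(D\). Such an arc exists because the round visits all vertices of \(H_{j-1}\). By induction on \(j\), each batch of level \(j\) ends before the next one begins, and the rounds of \(H_j\) occur in their original order. The resulting infinite walk defines an admissible signal \(\sigma\).

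Within any time interval, the arcs of level \(j\ge1\) form some number \(n_j\) of consecutive whole batches and parts of at most two others. The same holds at level \(0\), with rounds in place of batches. Therefore
\begin{equation}
\label{e:nested}
z(s,t)=n_0z^0+M\sum_{j=1}^{\ell}n_jz^j+O(M).
\end{equation}
All \(z^j\) are feasible, so \(\sigma\in\Sw(K_2M)\) for a constant \(K_2\ge1\) independent of \(M\).

Let \(t_n\) be the time at which the \(n\)-th round of \(H_0\) ends. By then \(nM^\ell\) rounds of \(H_\ell\) have been completed. Hence \(t_n\ge\theta_0nM^\ell\), where \(\theta_0>0\) is the least duration of an arc. Since \(\ip w{z^j}\ge0\) for \(j\ge1\), equation \eqref{e:nested} gives
\[
\Psi(0,t_n)\ge-n\abs{\ip w{z^0}}-O(M).
\]
Letting \(n\to+\infty\), we obtain \(\kappa(\{\sigma\})\le\abs{\ip w{z^0}}/(\theta_0M^\ell)\). For \(b\ge K_2\), the choice \(M=\lfloor b/K_2\rfloor\) completes the proof.
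\end{proof}

\subsection{Proof of Theorem \ref{t:exact}}

By \eqref{e:pos} and Proposition \ref{p:any}(a), statement (a) implies (b). Statement (b) clearly implies (c).

Suppose that (a) fails, and let \(z\) be connected and feasible with \(\ip wz\ge0\). By \eqref{e:track}, the signal \(\sigma_z\) lies in some \(\Sw(b)\), and \(\Psi(0,\cdot)\) is bounded below. By \eqref{e:attain}, the planar family has a solution with \(v\equiv0\) that stays away from the origin. So (c) fails.

It remains to prove the last assertion. Under its hypotheses, \(F(G)\) is a rational polyhedral cone. Consider the face that contains \(z\) in its relative interior. All points of this relative interior have the same support, and rational points are dense in it. Since \(\ip wz\ge0\), the function \(\ip w\cdot\) either vanishes on the face or is positive on a nonempty relatively open part of it. We may therefore assume that \(z\) is rational.

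A multiple of \(z\) is then the profile of an integer balanced flow on \(\widehat G\) with strongly connected support, and hence of a single closed walk. Repeating this walk gives a periodic signal in some \(\Sw(b)\), with \(\Psi(0,\cdot)\) bounded below. If the signal is constant, with value \(k\), then \(\lambda_k\le0\). In this case the scalar family \(\dot x=-\lambda_px/2\), with \(V_p=e^{u(k,p)}x^2\), is the required example.

Otherwise, start the walk just after a switch. Let \(p_1,\ldots,p_n\) be the subsystems in one period and \(\theta_1,\ldots,\theta_n\) their dwell times, with indices modulo \(n\ge2\). On \(\R^n\), define
\[
V_p(x)=\sum_{i=1}^ne^{u(p_i,p)}x_i^2,\qquad f_p(x,v)=S_px-\tfrac12\lambda_px,\qquad h_p\equiv0 .
\]
For each \(i\) with \(p_i=p\), the matrix \(S_p\) generates, on the plane of the axes \(i-1\) and \(i\), the \(V_p\)-preserving rotation with angular speed \(\pi/(2\theta_i)\). These planes share no axis, since consecutive subsystems differ. On the remaining axes \(S_p\) is zero.

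Then \(\dot V_p=-\lambda_pV_p\) along subsystem \(p\), and Assumption \ref{a:jump} follows from \eqref{e:u}. A solution that starts on axis \(n\) lies on axis \(i\) at the end of the \(i\)-th dwell interval. There \(V_{p_{i+1}}=\bar\mu_{p_ip_{i+1}}V_{p_i}\), by the equality in \eqref{e:u}. Thus a nonzero solution of this kind satisfies \eqref{e:attain} and does not tend to zero. \qed

\subsection{Proof of Theorem \ref{t:rate}}

If there is no core, Lemma \ref{l:global} applies with every \(\varepsilon_*\), so \(\kappa(\Sw(\omega))=+\infty\). Along an admissible signal, \(\abs{\Psi(0,t)}\) grows at most linearly. Hence \(\Sw(\omega)\) is empty.

(a) The lower bound follows from Lemmas \ref{l:core} and \ref{l:global}. The upper bound is Lemma \ref{l:slow}.

(b) If \(\ell=0\), then \(F^+(H)=\{0\}\) for every core \(H\), so \(\Lambda<0\). Inequality \eqref{e:h2} and Lemma \ref{l:global} give \(\kappa(\Sw(\omega))\ge-\Lambda\).

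Let \(z^*\) attain \(\Lambda\) in a core \(H_0\), and let \(z^0\in F(H_0)\) have support \(H_0\). For \(\eta>0\), the circulation \(z=z^*+\eta z^0\) is connected and feasible. By \eqref{e:track}, the signal \(\sigma_z\) belongs to \(\Sw(b)\) for all large \(b\), and along it \(\Psi(0,t)/t\to\ip wz/\sum_pz_p\). This ratio tends to \(\Lambda\) as \(\eta\downarrow0\). Hence \(\limsup_{b\to+\infty}\kappa(\Sw(b))\le-\Lambda\).

We finish with the algorithm. To find \(H^\circ\), maximize \(\sum_i\xi_i\) subject to \(z\in F(H)\), \(0\le\xi\le z\) and \(\xi\le1\). Since \(F(H)\) is a convex cone, the optimal \(\xi\) is the indicator of \(H^\circ\). The same program with \(F^+(H)\) finds \(H^+\). The pruning tree therefore yields the cores after at most \(2N-1\) linear programs.

Starting from each core, compute \(H^+\) and continue with its components whenever there are at least two. This takes at most \(2N-1\) further programs in total. If some \(H^+\) has exactly one component, it is the support of a circulation that violates Assumption \ref{a:key}. Conversely, the support of a violating circulation lies in a core, and whenever it lies in \(H\), it lies in one component of \(H^+\). The branch that contains it cannot end with an empty \(H^+\), so the violation is detected. If none is detected, \eqref{e:depth} gives \(\ell\).

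For rational input, \(w\) is found by a shortest path computation, and each linear program has polynomial size. The total running time is then polynomial. \qed

\begin{thebibliography}{99}

\bibitem{Branicky} M.~S. Branicky, \emph{Multiple Lyapunov functions and other analysis tools for switched and hybrid systems}, IEEE Trans. Automat. Control 43 (1998), 475--482.

\bibitem{Brazdil} T. Br\'azdil, K. Chatterjee, A. Ku\v{c}era, P. Novotn\'y, D. Velan and F. Zuleger, \emph{Efficient algorithms for asymptotic bounds on termination time in VASS}, Proc. LICS 2018; arXiv:1804.10985.

\bibitem{DK} Ju.~L. Dalecki\u{\i} and M.~G. Kre\u{\i}n, \emph{Stability of Solutions of Differential Equations in Banach Space}, American Mathematical Society, 1974.

\bibitem{DR} M. Della Rossa, \emph{Converse Lyapunov results for switched systems with lower and upper bounds on switching intervals}, Automatica 163 (2024), 111576.

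\bibitem{DRT} M. Della Rossa and A. Tanwani, \emph{Converse Lyapunov results for stability of switched systems with average dwell-time}, ESAIM Control Optim. Calc. Var. 31 (2025), Article 15.

\bibitem{Hoffman} A.~J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

\bibitem{Karabacak} \"O. Karabacak, \emph{Dwell time and average dwell time methods based on the cycle ratio of the switching graph}, Systems Control Lett. 62 (2013), 1032--1037.

\bibitem{KS} S.~R. Kosaraju and G.~F. Sullivan, \emph{Detecting cycles in dynamic graphs in polynomial time}, Proc. STOC 1988, 398--406.

\bibitem{KSW} M. Krichman, E.~D. Sontag and Y. Wang, \emph{Input-output-to-state stability}, SIAM J. Control Optim. 39 (2001), 1874--1928.

\bibitem{K22} A. Kundu, \emph{Yet another stability condition for switched nonlinear systems}, arXiv:2207.07764.

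\bibitem{K23} A. Kundu, \emph{On stability and state-norm estimation of switched systems under restricted switching}, arXiv:2306.10564.

\bibitem{K24} A. Kundu, \emph{Stabilizing switched nonlinear systems under restricted but arbitrary switching signals}, arXiv:2404.02596.

\bibitem{KCL} A. Kundu, D. Chatterjee and D. Liberzon, \emph{Generalized switching signals for input-to-state stability of switched systems}, Automatica 64 (2016), 270--277.

\bibitem{Liberzon} D. Liberzon, \emph{Switching in Systems and Control}, Birkh\"auser, 2003.

\bibitem{LT} S. Liu and A. Tanwani, \emph{Impulsive switching signals with functional inequalities: Stability analysis using hybrid systems framework}, Automatica 171 (2025).

\bibitem{LTL} S. Liu, A. Tanwani and D. Liberzon, \emph{ISS and integral-ISS of switched systems with nonlinear supply functions}, Math. Control Signals Systems 34 (2022), 297--327.

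\bibitem{MH} J.~L. Mancilla-Aguilar and H. Haimovich, \emph{Uniform input-to-state stability for switched and time-varying impulsive systems}, IEEE Trans. Automat. Control 65 (2020), 5028--5042.

\bibitem{ML} M.~A. M\"uller and D. Liberzon, \emph{Input/output-to-state stability and state-norm estimators for switched nonlinear systems}, Automatica 48 (2012), 2029--2039.

\bibitem{Velner} Y. Velner, K. Chatterjee, L. Doyen, T.~A. Henzinger, A. Rabinovich and J.-F. Raskin, \emph{The complexity of multi-mean-payoff and multi-energy games}, Inform. and Comput. 241 (2015), 177--196.

\end{thebibliography}

\end{document}
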